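# THE GILBERT–VARSHAMOV RATE IS OPTIMAL FOR RANDOM PANELS OF BINARY GENES AT RELATIVE DISTANCE ABOVE 1/4

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** How many cell types can a random panel of $k$ genes distinguish robustly, if the binary codebook from which the genes are drawn may be designed freely? We require distinct types to differ in more than $\delta k$ of the sampled genes. For every $1/4<\delta<1/2$ we show that the optimal exponential rate, as $k\to\infty$, is exactly the Gilbert–Varshamov rate. Equivalently, in this range no ensemble of binary codes with independent, identically distributed coordinates, linear or not, has a better rate than random linear codes.

For codebooks in which each cell type expresses at most a fraction $p\le1/2$ of the genes, and for $1.8\,p(1-p)<\delta<2p(1-p)$, we determine the optimal asymptotic tradeoff between sparsity and robust versions of partition cardinality and partition entropy. The Bernoulli null model attains it. For unrestricted codebooks and $\delta\le1/4$ we do not find the exact rate, but we determine the optimal redundancy to leading order as $\delta\to0$.

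## 1. INTRODUCTION

A molecular codebook is a binary matrix recording which genes are expressed in which cell types. [Fung et al., 2024] observed that telling all cell types apart is a weak property. Large random gene families usually have it, and the loss of one gene can destroy it. They proposed to grade a codebook by how well a random panel of its genes separates the rows. They computed the resulting statistics in a Bernoulli null model, found that efficiency is traded against sparsity, and called for a coding theory suited to such codes.

A first task for such a theory is to find its fundamental limit. Suppose that cell types must differ in more than a fraction $\delta$ of the panel, so that they remain distinct when any $\delta k$ of its genes are lost. Can a specially structured codebook support exponentially more cell types than a random one?

If the panel is designed too, this is the open problem of whether the binary Gilbert–Varshamov bound is tight. For random panels we can solve it on half of the range of $\delta$. Specifically, we:

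1. prove that for $1/4<\delta<1/2$, above the Gilbert–Varshamov rate, almost every cell type of every binary codebook has a neighbor within distance $\delta$ on the panel (theorem 3),
2. determine the optimal tradeoff with sparsity when $\delta$ is within ten percent of its largest possible value (theorem 5),
3. give a bound for all $\delta$ whose redundancy is sharp to leading order as $\delta\to0$ (theorem 6), and
4. show that codebooks meeting the Gilbert–Varshamov bound at one distance above $1/4$ cannot exceed it at any distance (theorem 7).

The alphabet matters. Appendix A shows that the analogue of theorem 3 is false over large fields.

**Related work.** In coding theory, a random panel is called a random puncturing of a mother code; see [Rudra and Wootters, 2014]. Puncturing the Hadamard code gives a random linear code, whose distance lies on the bound of [Gilbert, 1952] and [Varshamov, 1957]; see [Barg and Forney, 2002]. [Guruswami and Mosheiff, 2021] showed that puncturings of any linear code of small bias do essentially as well. Theorem 3 is a converse for minimum distance, with no hypothesis on the mother code.

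To our knowledge, the only converses previously available for arbitrary mother codes were those valid for all codes. These are the bounds of [McEliece et al., 1977] and their recent improvements [Barg, 2026, Gay et al., 2026], which leave an exponential gap. At $\delta=0.3$, the 1977 bound is about $0.250$ bits per gene, whereas theorem 3 gives the exact value, about $0.119$. Known improvements of the binary Gilbert–Varshamov bound gain polynomial factors [Jiang and Vardy, 2004, Saglam, 2026].

Our proof uses a linear-tilt localization process in the sense of [Chen and Eldan, 2022], a descendant of [Eldan, 2013]. Its covariance estimate is a form of the pinning lemma [Montanari, 2008, Raghavendra and Tan, 2012]. The new step is to run the process on an extremal Hamming sphere and to use extremality to bound the variance it retains. Theorem 6 adapts the Elias argument [Bassalygo, 1965]. Theorem 7 combines a second moment bound with concentration, as in [Frieze, 1990].

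## 2. PARTITION STATISTICS EXTEND TO A POSITIVE MARGIN

**2.1. Robust partition cardinality and entropy.** Let $E$ be a binary $(N\times G)$-matrix. We view each row $x\in N$ as a function on $G$, and allow different rows to define the same function. The *density* of a row is its fraction of ones, and $\Delta$ is the normalized Hamming distance between rows.

A *panel* is a uniformly random $S=(g_1,\dots,g_k)\in G^k$. Put
$$d_S(x,y)=\tfrac1k\,\#\{i:x(g_i)\ne y(g_i)\},\qquad B_S(x)=\{y\in N:d_S(x,y)\le\delta\}.$$

**Definition 1.** Let $X$ be a uniform row, independent of $S$. The *partition cardinality* and *partition entropy at margin $\delta$* are
$$\mathfrak z_\delta(E,k)=\mathbb E\,\frac1{|B_S(X)|},\qquad \mathfrak h_\delta(E,k)=1-\frac{\mathbb E\log|B_S(X)|}{\log|N|}.$$
The panel *$\delta$-delineates* $E$ if $B_S(x)=\{x\}$ for every $x$.

At $\delta=0$ these are the statistics of [Fung et al., 2024]. For $\delta>0$ they dominate the clustering variants in that paper for single linkage at scale $\delta$, since each ball lies inside a cluster. The probability of $\delta$-delineation is at most $\mathfrak z_\delta(E,k)$.

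Logarithms are natural, and $h$ is the binary entropy function. A sequence of codebooks $(E_k)$ has *rate* $R\in(0,\infty)$ if $\frac1k\log|N_k|\to R$. The number of genes is unrestricted. The sequence is *$p$-sparse* if its largest row density is at most $p+o(1)$.

**2.2. Two benchmarks.** For $0<p\le\frac12$ and $q=1-p$, define
$$R_p(\delta)=\sup_{\lambda\ge0}\big[-\lambda\delta-p\log(p+qe^{-\lambda})-q\log(q+pe^{-\lambda})\big].$$
This is convex, hence continuous, in $\delta>0$. For $p=\frac12$ and $\delta<\frac12$ it equals the Gilbert–Varshamov rate
$$R_{\rm GV}(\delta)=\log2-h(\delta).$$
The following facts are standard.

**Proposition 2.**

(a) *Let $0<\delta<\frac12$. Let $E_k$ be the Hadamard codebooks $N=G=\mathbb F_2^m$, $x(g)=x\cdot g$, of rate $R<R_{\rm GV}(\delta)$. Then the panel $\delta$-delineates $E_k$ with probability tending to $1$.*

(b) *Let $0<\delta<2pq$. Let $E_k$ have rate $R$, with $k^3$ genes and independent Bernoulli$(p)$ entries. Then $(E_k)$ is almost surely $p$-sparse, and $\mathfrak h_\delta(E_k,k)\ge\min\{1,R_p(\delta)/R\}-o(1)$ in probability. If $R<R_p(\delta)$, then $\mathfrak z_\delta(E_k,k)\to1$ in probability.*

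## 3. NO BINARY CODEBOOK BEATS THE GILBERT–VARSHAMOV RATE AT MARGINS ABOVE 1/4

**Theorem 3.** *Let $\frac14<\delta<\frac12$. Every sequence of binary codebooks of rate $R>R_{\rm GV}(\delta)$ satisfies*
$$\mathfrak z_\delta(E_k,k)\to0,\qquad \limsup_{k\to\infty}\mathfrak h_\delta(E_k,k)\le R_{\rm GV}(\delta)/R.$$
*In particular, the probability of $\delta$-delineation tends to $0$.*

By proposition 2, both the threshold and the entropy bound are sharp.

Above the threshold, it is easy to see that the *expected* number of close pairs is large. The difficulty is that these pairs could all occur on rare panels, because the rows may be strongly correlated.

We fix a row $x$ and keep a probability distribution on a Hamming sphere around it. Each time a gene is revealed, we move weight toward the rows that agree with $x$. This finds a close neighbor unless the distribution collapses onto a cluster of mutually similar rows. We choose the sphere, among all centers and radii, to maximize its log-size minus a multiple of its radius. If a collapse occurred, two samples from the distribution would exhibit a better sphere.

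**Remark 4.** The proofs apply to genes drawn independently from any distribution on $\{0,1\}^N$. Theorem 3 also holds for sampling without replacement when $k=o(|G|)$. Indeed, the two kinds of panel can then be coupled to differ in $o(k)$ genes, and we may decrease $\delta$ slightly.

## 4. THE NULL MODEL GIVES THE OPTIMAL TRADEOFF WITH SPARSITY AT LARGE MARGINS

A $p$-sparse sequence of positive rate cannot have a margin above $2p(1-p)$. On an interval below this value we find the optimum exactly.

**Theorem 5.** *Let $0<p\le\frac12$ and $\frac95p(1-p)<\delta<2p(1-p)$. Every $p$-sparse sequence of rate $R>R_p(\delta)$ satisfies*
$$\mathfrak z_\delta(E_k,k)\to0,\qquad \limsup_{k\to\infty}\mathfrak h_\delta(E_k,k)\le R_p(\delta)/R.$$

In this range, therefore, the largest limiting partition entropy is $\min\{1,R_p(\delta)/R\}$, and the Bernoulli model attains it. The same model attains the threshold for partition cardinality, which concerns almost all rows. For $p<\frac12$ we do not claim that this threshold is attainable when every row must be delineated.

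Sparsity is imposed on each cell type. A constraint on the average alone would allow a fraction $2p$ of the rows to have density $\frac12$.

## 5. BOUNDS AT SMALLER MARGINS

**Theorem 6.** *For every $0<\delta<\frac12$, theorem 3 holds with $R_{\rm GV}(\delta)$ replaced throughout by $R_{\rm GV}(\delta)/(1-\delta)$.*

At $\delta=0.1$, for example, the optimal rate lies between about $0.53$ and $0.59$ bits. As $\delta\to0$, the optimal redundancy $\log2-R$ is $(1+o(1))h(\delta)$. This is asymptotically twice the redundancy $h(\delta/2)$ required by the Hamming bound.

The next result shows that any gain over random linear codes at a small margin would force a loss at every margin above $1/4$.

**Theorem 7.** *Let $(E_k)$ have rate $R$, and let $\frac14<\delta'<\frac12$. Suppose there are panel sizes $k'$, with $\frac1{k'}\log|N_k|\to R_{\rm GV}(\delta')$, on which the minimum distance is at least $\delta'-o(1)$ with probability tending to $1$. Then for every $\delta\in(0,\frac12)$ with $R>R_{\rm GV}(\delta)$, the probability that a panel of size $k$ $\delta$-delineates $E_k$ tends to $0$.*

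## 6. DISCUSSION

[Fung et al., 2024] use the Bernoulli model as a baseline. In the range of theorem 5 it is also the optimum: no correlation among genes or cell types improves the robust coding rate at a given sparsity. These are asymptotic statements, and they give no numerical bound for a codebook as small as that of *C. elegans*.

We conjecture that theorem 3 holds for all $0<\delta<\frac12$. Our proof stops at $1/4$, beyond which its tilting weights can become negative. The exact tradeoff with sparsity at smaller margins also remains open.

## APPENDIX A. RANDOM PANELS CAN BEAT THE BOUND OVER LARGE ALPHABETS

Let $Q$ be a square prime power, and measure rates in base $Q$. By [Tsfasman et al., 1982], for each fixed $r\in(0,1)$ there are codes of length $n\to\infty$ and rate $r+o(1)$ in which distinct words agree in at most $n\big(r+(\sqrt Q-1)^{-1}+o(1)\big)$ places.

Draw $k=\lfloor\varepsilon n\rfloor$ coordinates independently, where $\varepsilon=Q^{-1/4}$. With probability tending to $1$, at most $\varepsilon k$ draws repeat an earlier one. The resulting rate $R=r/\varepsilon$ and relative distance $\delta$ then satisfy
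$$R+\delta\ge1-\varepsilon-\frac1{\varepsilon(\sqrt Q-1)}-o(1)=1-O(Q^{-1/4}).$$
The $Q$-ary Gilbert–Varshamov bound gives only $R+\delta=1-h(\delta)/\log Q+O(1/Q)$. It is therefore exceeded for any fixed $\delta\in(0,1)$ once $Q$ is large.

## APPENDIX B. PROOFS

We write $\int f=|G|^{-1}\sum_gf(g)$ and $\|f\|^2=\int f^2$. The symbol $o_1(1)$ denotes a random variable whose expected absolute value tends to $0$.

We use the inequality of [McDiarmid, 1989]. If a function of $n$ independent variables changes by at most $1/n$ when one variable changes, then it deviates from its mean by $\eta$ or more with probability at most $2e^{-2\eta^2n}$.

### B.1. Proof of proposition 2

For (a), each nonzero difference of two rows is uniform in $\mathbb F_2^k$ on the panel. A union bound shows that the failure probability is at most $|N|e^{-kR_{\rm GV}(\delta)}$.

For (b), sparsity follows from McDiarmid's inequality with $\eta=k^{-1/2}$, a union bound over rows, and the Borel–Cantelli lemma. With probability tending to $1$, the panel has no repeated gene and $X$ has $(p+o(1))k$ ones on it. Given this, Chernoff's bound puts each other row in $B_S(X)$ with probability at most $e^{-k(R_p(\delta)-o(1))}$. Both claims now follow from Markov's inequality for $|B_S(X)|-1$. $\square$

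### B.2. Two reductions

Put
$$D_S(x)=\min_{y\ne x}d_S(x,y),\qquad \operatorname{sep}(E,k)=\min_x\mathbb E D_S(x).$$
Deleting rows cannot decrease $\operatorname{sep}$. McDiarmid's inequality gives
$$\mathbb P\big(|D_S(x)-\mathbb ED_S(x)|\ge\eta\big)\le2e^{-2\eta^2k}.\tag{1}$$

**Lemma 8.** *Let $(E_k)$ have rate $R>r>0$. Suppose that every sequence of rate greater than $r$ obtained from it by deleting rows has $\limsup\operatorname{sep}<\delta$. Then $\mathfrak z_\delta(E_k,k)\to0$ and $\limsup\mathfrak h_\delta(E_k,k)\le r/R$.*

*Proof.* Fix $r<r'<r''<R$. Apply the hypothesis to the sets of $\lceil e^{kr'}\rceil$ rows that maximize $\operatorname{sep}$. This gives $\eta>0$ such that, for large $k$, every set of at least $e^{kr'}$ rows has $\operatorname{sep}<\delta-\eta$.

Choose a uniform set $N'$ of $\lceil e^{kr''}\rceil$ rows and a uniform $X\in N'$. Compute $D_S$ within $N'$. Fewer than $e^{kr'}$ rows of $N'$ have $\mathbb ED_S(x)\ge\delta-\eta$. By (1), $B_S(X)$ therefore contains another row of $N'$ with probability tending to $1$.

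Given $S$ and $X$, this event has probability at most $|B_S(X)||N'|/|N|$. Hence $|B_S(X)|\ge|N|/(2|N'|)$ with probability tending to $1$. Both conclusions follow on letting $r''\downarrow r$. $\square$

**Lemma 9.** *A sequence of finite rate can be replaced by one with the same row labels and $k^4$ genes, changing each row density and each $\mathbb ED_S(x)$ by $o(1)$, uniformly in $x$. This can be done simultaneously for a second panel size $k'=O(k)$.*

*Proof.* Sample $n=k^4$ genes independently. Each of the new quantities changes by at most $1/n$ when one sampled gene changes. Its mean is within $O(k^2/n)$ of the old value, because a panel repeats one of the $n$ indices with probability $O(k^2/n)$. Apply McDiarmid's inequality with $\eta=1/k$ and take a union bound over the $e^{O(k)}$ rows. $\square$

Call a sequence *regular* if $\log|G|=O(\log k)$ and all rows of $E_k$ have the same density $p_k$. After lemma 9, there are two ways to reach a regular sequence of the same rate.

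- Adjoin the complement of every column. This preserves the joint law of the distances $d_S$ and gives $p_k=\frac12$.
- Keep only the rows of the most frequent density. This preserves $p$-sparsity and does not decrease $\operatorname{sep}$.

### B.3. Tilting an extremal sphere

Fix a regular sequence of rate $R$ and a constant $\alpha\in(0,1]$. Consider the nonempty spheres
$$A(x,d)=\{y\ne x:\Delta(x,y)=d\}.$$
Choose $x$ and $d$ to maximize $\log|A(x,d)|-\frac12\alpha^2kd$. Write $A$ for this sphere and $M$ for the maximum. Note that $|M|=O(k)$.

**Lemma 10.**

(a) *We have $\operatorname{sep}(E_k,k)\le2p_k(1-p_k)+o(1)$ and $M/k\ge R-\alpha^2p_k(1-p_k)-o(1)$.*

(b) *If $Y,Y'$ are random rows with $\mathbb P(Y=Y')\to0$, then*
$$H(Y'\mid Y)-\tfrac12\alpha^2k\,\mathbb E\Delta(Y,Y')\le M+o(k).$$

*Proof.* (a) Let $\bar m$ be the average row. The mean distance over all ordered pairs is $2\int\bar m(1-\bar m)\le2p_k(1-p_k)$. So some row $x_0$ has mean distance at most $2p_k(1-p_k)+o(1)$ from the others. This proves the first claim. The second follows by applying Jensen's inequality to the left side of
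$$\sum_{y\ne x_0}e^{-\alpha^2k\Delta(x_0,y)/2}\le(|G|+1)e^M.$$

(b) Let $Z=\Delta(Y,Y')$ if $Y\ne Y'$, and $Z=*$ otherwise. Then $H(Z)\le\log(|G|+2)$. Given $Y$ and $Z=z\ne*$, the entropy of $Y'$ is at most $M+\frac12\alpha^2kz$. Given $Y$ and $Z=*$, it is zero. The left side in (b) is thus at most $\log(|G|+2)+M\,\mathbb P(Y\ne Y')$. $\square$

Let $a:G\to[-\alpha,\alpha]$ be a nonnegative constant on $\{x=1\}$ and a nonpositive constant on $\{x=0\}$. All rows of $A$ have the same density and the same distance from $x$. They therefore have the same number of ones in each of these two sets, and so
$$\int a\,(y-m)=0\qquad\text{for all }y\in A,\ m\in\operatorname{conv}A.\tag{2}$$

Let $P_0$ be uniform on $A$, and define recursively
$$m_i=\sum_yP_i(y)\,y,\qquad L_i(y,g)=1+\mathbf 1_{i<T}\,a(g)\big(y(g)-m_i(g)\big),$$
$$P_{i+1}(y)=P_i(y)L_i(y,g_{i+1}).$$
Here $T$ is the first $i\le k$ with $\max_yP_i(y)\ge k^{-1/8}$, or $T=k$ if there is none.

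We have $0\le L_i\le2$ and $\sum_yP_i(y)L_i(y,g)=1$, so each $P_i$ is a probability distribution. By (2), we also have $\int L_i(y,\cdot)=1$. Hence $P_i$ and $m_i$ are martingales for $\mathcal F_i=\sigma(g_1,\dots,g_i)$.

Let $\phi(u)=(1+u)\log(1+u)-u$, so that $0\le\phi(u)\le|u|$ on $[-1,1]$. Define the *variance*, *gain* and *cost* of $m\in\operatorname{conv}A$ by
$$V(m)=\int m(1-m),\qquad \Gamma(m)=\int|a|\,m(1-m),$$
$$c(m)=\int\Big[m\,\phi\big(a(1-m)\big)+(1-m)\,\phi(-am)\Big].$$

**Lemma 11.** *Suppose that $|A|\ge k$. Then:*

(a) $\displaystyle\mathbb E\,\frac1k\sum_{i<k}V(m_i)\ge\frac d2-o(1)$;

(b) $\displaystyle D_S(x)\le d-\frac1k\sum_{i<T}\Gamma(m_i)+o_1(1)$;

(c) *on the event $T<k$, we have* $\displaystyle\frac1k\sum_{i<T}c(m_i)\ge\frac1k\log|A|-o_1(1)$.

*Proof.* Given $S$, draw $Y$ and $Y'$ independently from $P_k$. Each is uniform on $A$, and has law $P_i$ given $\mathcal F_i$. The stopping rule gives $\mathbb P(Y=Y')\le2k^{-1/8}$.

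*Part (a).* The joint law of the two rows and the panel is
$$\pi(y,y',S)=|A|^{-2}|G|^{-k}\prod_{i<k}L_i(y,g_{i+1})L_i(y',g_{i+1}).$$
By (2),
$$K_i:=\int L_i(y,\cdot)L_i(y',\cdot)=1+\mathbf 1_{i<T}\int a^2(y-m_i)(y'-m_i)\ge\tfrac34.$$
Put $\pi'=\pi/\prod_iK_i$. Summing out $g_k,\dots,g_1$ in this order shows that $\pi'$ is a probability distribution whose $(y,y')$-marginal is uniform on $A\times A$. Relative entropy decreases under marginalization, so
$$I(Y;Y')\le\mathrm{KL}(\pi\,\|\,\pi')=\sum_{i<k}\mathbb E\log K_i\le\sum_{i<k}\mathbb E(K_i-1).$$
Given $S$, the rows $Y,Y'$ are independent with mean $m_k$. Writing $v_i=\mathbb EV(m_i)=p_k-\mathbb E\|m_i\|^2$, we obtain
$$I(Y;Y')\le\alpha^2\sum_{i<k}\mathbb E\|m_k-m_i\|^2=\alpha^2\sum_{i<k}(v_i-v_k).$$

On the other hand, $H(Y'\mid Y)=\log|A|-I(Y;Y')$ and $\mathbb E\Delta(Y,Y')=2v_k$. Since $M=\log|A|-\frac12\alpha^2kd$, lemma 10(b) gives
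$$I(Y;Y')\ge\alpha^2k\,(d/2-v_k)-o(k).$$
When we compare the two bounds, $v_k$ cancels and (a) follows.

*Parts (b) and (c).* Given $Y$ and $\mathcal F_i$, the gene $g_{i+1}$ has density $L_i(Y,\cdot)$. Let $f_i$ be either
$$\mathbf 1[Y(g_{i+1})\ne x(g_{i+1})]\qquad\text{or}\qquad\log L_i(Y,g_{i+1}).$$
Its conditional mean is $\psi_i(Y)$, where, respectively,
$$\psi_i(y)=d+\mathbf 1_{i<T}\int a(y-m_i)\mathbf 1[y\ne x]\qquad\text{or}\qquad\psi_i(y)=\mathbf 1_{i<T}\int\phi\big(a(y-m_i)\big).$$
The conditional second moments are bounded, because $L\log^2L$ is bounded on $[0,2]$. The martingale $\sum_i(f_i-\psi_i(Y))$ is therefore $O(\sqrt k)$ in $L^1$.

We next replace $\psi_i(Y)$ by its mean $\bar\psi_i$ under $P_i$. For $i\ge T$ they are equal. For $i<T$, since $y$ is binary, we can write $\psi_i(y)=\text{const}+\int\ell\,y$ with $|\ell|\le|a|\le1$.

Let $\Sigma_i(g,g')$ be the covariance of $y(g)$ and $y(g')$ under $P_i$. For $i<T$ we have $m_{i+1}-m_i=a(g_{i+1})\Sigma_i(g_{i+1},\cdot)$. Hence
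$$\operatorname{Var}_{P_i}\psi_i\le\iint|a(g)\Sigma_i(g,g')|\le\mathbb E\big[\|m_{i+1}-m_i\|^2\,\big|\,\mathcal F_i\big]^{1/2}.$$
Since $\sum_i\mathbb E\|m_{i+1}-m_i\|^2\le1$, the inequalities of Jensen and Hölder give
$$\sum_{i<k}\mathbb E|\psi_i(Y)-\bar\psi_i|\le\sum_{i<k}\big(\mathbb E\|m_{i+1}-m_i\|^2\big)^{1/4}\le k^{3/4}.$$

In the two cases, $\bar\psi_i$ equals $d-\mathbf 1_{i<T}\Gamma(m_i)$ and $\mathbf 1_{i<T}c(m_i)$. The first case proves (b), because $D_S(x)\le d_S(x,Y)$. The second gives
$$\mathbb E\sum_yP_k(y)\,\Big|\log\big(|A|P_k(y)\big)-\sum_{i<T}c(m_i)\Big|=O(k^{3/4}).$$
If $T<k$, some $y$ has $P_k(y)\ge k^{-1/8}$. Keeping only that term yields
$$\mathbb E\Big[\mathbf 1_{T<k}\Big(\log\big(k^{-1/8}|A|\big)-\sum_{i<T}c(m_i)\Big)_+\Big]=O(k^{7/8}),$$
which proves (c). $\square$

### B.4. Proof of theorem 3

Put
$$C(t)=R_{\rm GV}\Big(\frac{1-t}2\Big)=\sum_{j\ge1}\frac{t^{2j}}{2j(2j-1)},\qquad \kappa(t)=\operatorname{artanh}t-t.$$
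The ratio $C(t)/t^2$ is increasing and at least $\frac12$. For $0\le t\le\frac12$, the power series of $\kappa$ gives $\kappa(t)\le(\frac13+\frac1{15})t^3=\frac25t^3$. In particular, $\frac32\kappa(t)\le C(t)$.

**Lemma 12.**

(a) *Let $\chi\in\{\pm1\}$ have mean $b$, and let $0\le\tau\le\frac12$. Then*
$$\mathbb E\,\phi\big(\tau(\chi-b)\big)\le C(\tau)(1-b^2)+\kappa(\tau)\big(b+\tfrac32b^2\big).$$

(b) *If $0\le s<t\le\frac12$ and $\tau=(t-s)/(1-s)$, then*
$$(1-s)C(\tau)+\tfrac52s\,\kappa(\tau)\le C(t)-t^2s.$$

*Proof.* (a) Both sides and their first derivatives vanish at $\tau=0$. For $0\le u<\frac12$, put
$$J=(1-u(1+b))(1+u(1-b))>0.$$
The second derivatives of the left and right sides at $u$ are
$$\frac{1-b^2}J\qquad\text{and}\qquad\frac{1-b^2}{1-u^2}+\frac{u(2b+3b^2)}{(1-u^2)^2}.$$
The second minus the first equals
$$\frac{ub^2\,[J+(1+b)U]}{(1-u^2)^2J},\qquad\text{where }U=2-4u-(1-b)(u^3+2u^2-u).$$
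We have $J\ge(1-b)/2$. Since $u^3+2u^2-u\le\frac18$, we also have $U\ge-(1-b)/8$. The difference is therefore nonnegative, and integrating twice proves (a).

(b) Write $\tau=\theta t$ with $0<\theta\le1$. We have
$$C(\tau)\le\theta^2C(t),\qquad \tfrac52\kappa(\tau)\le\theta^3t^3\le\theta^2C(t),\qquad t^2\le2C(t).$$
So it suffices to check that $\theta^2+2s\le1$. This holds because
$$s=\frac{t(1-\theta)}{1-\theta t}\le\frac{1-\theta}{2-\theta}\le\frac{1-\theta^2}2.\qquad\square$$

For a regular sequence with $p_k=\frac12$, define
$$\Phi_t(E,k)=\max_{x,d}\Big[\frac1k\log|A(x,d)|+t^2(1-2d)\Big].$$
For $\alpha=2t$ this is $M/k+t^2$. Lemma 10(a) thus gives
$$\Phi_t(E_k,k)\ge R-o(1).\tag{3}$$

**Proposition 13.** *Let $0<t\le\frac12$, and let $(E_k)$ be regular of rate $R$ with $p_k=\frac12$. If $\liminf\Phi_t(E_k,k)>C(t)$, then $\limsup\operatorname{sep}(E_k,k)\le(1-t)/2$.*

*Proof.* Take the extremal sphere for $\alpha=2t$. It suffices to treat subsequences on which $1-2d$ has a limit $s$. By (3) and $|A|\le|N|$, we have $s\ge0$. If $s\ge t$ we are done, since $\mathbb ED_S(x)\le d$. So assume $s<t$.

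For some $\varepsilon>0$ and all large $k$,
$$\tfrac1k\log|A|\ge C(t)-t^2s+\varepsilon.\tag{4}$$
By lemma 12(b), the right side is at least $\varepsilon$. Thus lemma 11 applies, and we use it with
$$\tau=\frac{t-s}{1-s}\le t,\qquad a=2\tau(2x-1).$$

Put $b_i=(2x-1)(2m_i-1)$ and $w_i=\int(1-b_i^2)$. Then
$$\int b_i=1-2d,\qquad V(m_i)=\frac{w_i}4,\qquad\Gamma(m_i)=\frac{\tau w_i}2.$$
Moreover $a(y-m_i)=\tau(\chi-b_i)$, where $\chi=(2x-1)(2y-1)$. Let $W=\frac1k\sum_{i<T}w_i$. Lemma 12(a) and $T\le k$ give
$$\frac1k\sum_{i<T}c(m_i)\le\big(C(\tau)-\tfrac32\kappa(\tau)\big)W+\big(s+\tfrac32\big)\kappa(\tau)+o(1).$$
If $W\le1-s$, the right side is at most $C(t)-t^2s+o(1)$, by lemma 12(b). Comparing this with (4) and lemma 11(c), we find
$$\mathbb P(T<k\text{ and }W\le1-s)\to0.\tag{5}$$

Fix $0<\eta<\frac12$. The variable $\frac1k\sum_{i<k}w_i$ lies in $[0,1]$, and by lemma 11(a) its mean is at least $1-s-o(1)$. It is therefore at least $1-s-\eta$ with probability at least $\eta-o(1)$. It equals $W$ when $T=k$. Together with (5), this gives
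$$\mathbb P(W\ge1-s-\eta)\ge\eta-o(1).$$
By lemma 11(b), with probability at least $\eta-o(1)$,
$$D_S(x)\le\frac{(1-s)(1-\tau)}2+\eta=\frac{1-t}2+\eta.$$
By (1), $\mathbb ED_S(x)$ obeys the same bound up to $o(1)$. Let $\eta\downarrow0$. $\square$

To prove theorem 3, take any sequence of rate $R>R_{\rm GV}(\delta)$. Make it regular by lemma 9 and by adjoining complements. Since $\delta>\frac14$, we can choose $t\in(1-2\delta,\frac12]$ with $C(t)<R$. By (3) and proposition 13,
$$\limsup\operatorname{sep}\le\frac{1-t}2<\delta.$$
This holds for every sequence of rate above $R_{\rm GV}(\delta)$, so lemma 8 finishes the proof. $\square$

### B.5. Proof of theorem 5

We show that a $p$-sparse sequence of rate $R>R_p(\delta)$ has $\limsup\operatorname{sep}\le\delta$. Applying this with a slightly smaller $\delta$ gives the strict inequality required by lemma 8.

Make the sequence regular by keeping the most frequent density, and pass to a subsequence with $p_k\to p'\le p$. If $2p'(1-p')\le\delta$, lemma 10(a) finishes the proof.

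Otherwise $\delta$ lies in the range of the theorem for $p'$. For each $\lambda$, the expression defining $R_p(\delta)$ is concave in $p$ and symmetric about $\frac12$. Hence $R_{p'}(\delta)\le R_p(\delta)$, and we may assume $p'=p$. Write
$$v=pq,\qquad\delta=2v(1-t),\qquad 0<t<\tfrac1{10},\qquad R_0=R_p(\delta).$$

*The optimal tilt in the null model.* Let $\lambda>0$ attain the supremum defining $R_0$. Put $z=1-e^{-\lambda}$ and
$$a_1=\frac z{1-qz},\qquad a_0=\frac z{1-pz}.$$
Weight a Bernoulli$(p)$ bit $y$ by $e^{-\lambda\mathbf 1[y\ne x]}$ and normalize. The resulting density is $1+a_1(y-p)$ if $x=1$, and $1-a_0(y-p)$ if $x=0$.

Now let $x$ be Bernoulli$(p)$. Stationarity in $\lambda$ says that the tilted probability of disagreement is $\delta$, and $R_0$ is then the mean relative entropy of the tilt. With $F_u(m)=m\phi(u(1-m))+(1-m)\phi(-um)$, these two facts read
$$pa_1+qa_0=2t,\qquad R_0=pF_{a_1}(p)+qF_{-a_0}(p).$$
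Since $z\le a_0\le2t\le a_1\le z/(1-z)$, we have $a_1\le\frac52t\le\frac14$. Also $\phi(u)\ge\frac25u^2$ for $|u|\le\frac14$. It follows that
$$R_0\ge\tfrac85vt^2,\qquad 2a_1^2\le\tfrac54t.\tag{6}$$

*The sphere.* Take the extremal sphere for $\alpha=a_1$, and pass to a subsequence with $d\to2v(1-s)$. Lemma 10(a) gives
$$\tfrac1k\log|A|\ge R-a_1^2vs-o(1).\tag{7}$$
Thus $s\ge0$. As before, we may assume $s<t$.

Let $\theta=1-\frac{7s}{8t}\in(0,1]$. Take $a=\theta a_1$ on $\{x=1\}$ and $a=-\theta a_0$ on $\{x=0\}$. Uniformly for $m\in\operatorname{conv}A$,
$$\int x\,(m-p)=vs+o(1),\qquad\int(1-x)(m-p)=-vs+o(1).\tag{8}$$

*The cost.* For $|u|\le\frac14$, differentiation gives
$$F_u''\le u^2\Big(\max_{[-1/4,\,1/4]}\phi''-2\min_{[-1/4,\,1/4]}\phi''\Big)=u^2\big(\tfrac43-\tfrac85\big)\le0.$$
So $F_u$ is concave, and its slope lies between $F_u'(1)=-\phi(-u)$ and $F_u'(0)=\phi(u)$. Convexity of $\phi$ gives $F_{\theta u}\le\theta F_u$. Bounding $F_u$ by its tangent at $p$ and using (8), we obtain
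$$c(m)\le\theta R_0+vs\big(\phi(a_1)+\phi(a_0)\big)+o(1)\le\theta R_0+a_1^2vs+o(1).$$
By (6), $(1-\theta)R_0\ge\frac75tvs\ge2a_1^2vs$. Therefore
$$0\le c(m)\le R_0-a_1^2vs+o(1).$$
Since $R>R_0$, (7) shows that $|A|$ is exponentially large. Lemma 11(c) then gives $\mathbb P(T<k)\to0$.

*The gain.* We have
$$m(1-m)=v+(1-2p)(m-p)-(m-p)^2,\qquad\int(m-p)^2=v-V(m)+o(1).$$
By (8) and $a_1\ge a_0$, the linear term contributes at least $-o(1)$ to $\Gamma(m)$. Hence
$$\Gamma(m)\ge\theta\big[2tv-a_1(v-V(m))\big]-o(1).$$
Parts (a) and (b) of lemma 11 now yield
$$\mathbb ED_S(x)\le2v(1-s)-\theta v(2t-a_1s)+o(1)\le2v(1-t)+o(1),$$
where the last step uses $2t\theta=2t-\frac74s$ and $\theta a_1\le\frac14$. The right side is $\delta+o(1)$. $\square$

### B.6. Proof of theorem 6

By continuity in $\delta$ and lemma 8, it suffices to show that $R>R_{\rm GV}(\delta)/(1-\delta)$ implies $\limsup\operatorname{sep}\le\delta$.

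Independently draw $n=\lfloor k/(1-\delta)\rfloor$ genes, a uniform row $X$, and Bernoulli$(\delta)$ bits $\xi_1,\dots,\xi_n$. Let $Z_i=X(g_i)\oplus\xi_i$. Given the genes and $Z$, let $X'$ be an independent sample from the conditional law of $X$.

With probability tending to $1$, the realized vector $\xi$ has probability at most $e^{-n(h(\delta)-o(1))}$. Summing over the $2^n$ values of $Z$ gives
$$\mathbb P(X'=X)\le o(1)+\frac{2^ne^{-n(h(\delta)-o(1))}}{|N|}\to0.$$

Let $\beta_i$ be the probability that $\xi_i=1$, given the genes and $Z$. Then $\mathbb E\beta_i=\delta$, and conditional independence gives
$$\mathbb P\big(\xi_i=0,\ X'(g_i)\ne X(g_i)\big)=\mathbb E\,\beta_i(1-\beta_i)\le\delta(1-\delta).$$
So on the genes with $\xi_i=0$, the rows $X$ and $X'$ differ in at most $\delta k$ places on average.

These genes form a panel independent of $X$, whose size differs from $k$ by $O(\sqrt k)$ on average. Adding or deleting genes to reach size $k$ gives $\mathbb ED_S(X)\le\delta+o(1)$. $\square$

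### B.7. Proof of theorem 7

By theorem 3 we may assume $\delta\le\frac14$. By (1) and continuity in $\delta$, it suffices to show that $\limsup\operatorname{sep}(E_k,k)\le\delta$. Apply lemma 9 for both panel sizes and adjoin complements. Put
$$t=1-2\delta,\qquad t'=1-2\delta'<t,\qquad\rho(y,y')=1-2\Delta(y,y').$$

The hypothesis gives $\operatorname{sep}(E_k,k')\ge\delta'-o(1)$. It follows that $\limsup\Phi_{t'}(E_k,k')\le C(t')$. Otherwise proposition 13, applied along a subsequence with a slightly larger $t'$, would give a contradiction. Thus every sphere satisfies
$$|A(y,d)|\le|N|\,e^{-k't'^2(1-2d)+o(k)}.\tag{9}$$
Since $R>C(t)$ and $C(t)/t^2\ge C(t')/t'^2$, we have $k't'^2\ge kt^2$ for large $k$. We use (9) for $d\le\frac12$ and the trivial bound $|N|$ for $d>\frac12$. This gives, uniformly in $y$,
$$\sum_{y'\ne y}e^{kt^2\rho(y,y')}\le|N|e^{o(k)}.\tag{10}$$

For two independent uniform rows, $\rho$ has nonnegative mean, and by (9) its positive part tends to $0$ in probability. So $\rho\to0$ in probability. By pigeonholing, some sphere $A=A(x,d)$ has $d\to\frac12$ and $|A|=|N|e^{-o(k)}$.

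Let $Z=|A\cap B_S(x)|$. The binomial tail estimate gives
$$\mathbb EZ=|N|e^{-kC(t)+o(k)}\to\infty.$$
Put $\chi_y=(2x-1)(2y-1)$. If $y\in B_S(x)$, then $\prod_i(1+t\chi_y(g_i))\ge e^{kC(t)}$. For $y,y'\in A$, Markov's inequality therefore gives
$$\mathbb P\big(y,y'\in B_S(x)\big)\le e^{-2kC(t)}\big(1+2t(1-2d)+t^2\rho(y,y')\big)^k.$$
With (10), this shows that $\mathbb EZ^2\le e^{o(k)}(\mathbb EZ)^2$. By the Cauchy–Schwarz inequality,
$$\mathbb P(D_S(x)\le\delta)\ge\mathbb P(Z>0)\ge e^{-o(k)}.$$
Inequality (1) now forces $\mathbb ED_S(x)\le\delta+o(1)$. $\square$
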